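# A short proof of local convergence and order for gradient-descent retractions and Dynamically Orthogonal Runge-Kutta schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charous and Lermusiaux introduced optimal perturbative retractions onto the manifold of rank-$r$ matrices, an iteration built from them, and the so-DORK and gd-DORK integrators. We give a short, self-contained proof of their stability, convergence and order results, at fixed rank and, for convergence and order, for sufficiently small steps. The main step is one inequality, obtained by differentiating the error term in the definition of a smooth retraction. It gives superlinear convergence to a target of rank $r$, linear convergence to the best approximation of a target of higher rank, and the order of gd-DORK. The last two conclusions are proved for retractions that leave the best approximation fixed. Every optimal perturbative retraction does so, and an example shows that this condition cannot simply be dropped. Our constants may depend on the smallest nonzero singular value of the starting point.

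**Key words.** Dynamical low-rank approximation, retraction, fixed-rank matrix manifold, truncated singular value decomposition, Runge-Kutta schemes

**AMS subject classifications.** 65F55, 65L20, 15A23, 53B21

## 1. Introduction

Discretized partial differential equations often have matrix-valued solutions that are too large to store but stay close to low rank. The dynamical low-rank approximation [8] exploits this by evolving a point of $\mathcal M_r$, the manifold of real $m\times n$ matrices of rank $r$. Some integrators discretize the dynamics after projecting them onto the tangent space [10]. Projection methods [3, 7] step from $X_0\in\mathcal M_r$ to an ambient matrix $A$ and then return to the manifold. The best point to return to is the truncated singular value decomposition $\Pi A$, and extended retractions [1, 12] are cheaper substitutes for it.

Fix $X_0\in\mathcal M_r$. By a *retraction of accuracy $p\ge2$* we mean a smooth map $(X,E)\mapsto \mathcal R_X(E)\in\mathcal M_r$, defined near $(X_0,0)$ in $\mathcal M_r\times\mathbb R^{m\times n}$, such that
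$$
\mathcal R_X(E)=\Pi(X+E)+O(\|E\|^p) \tag{1.1}
$$
uniformly in $X$. This is the map denoted $\mathcal R^{(p)}$ in [4]. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Frobenius norm |
| $P_B$ | Orthogonal projector onto the column space of $B$ |
| $\Pi A$ | Rank-$r$ truncated SVD, the point of $\mathcal M_r$ nearest to $A$ |
| $g_A(X)$ | One retraction from $X$ toward $A$, namely $\mathcal R_X(A-X)$ |
| $\nu(A)$ | Distance to the manifold, $\Vert A-\Pi A\Vert$ |
| $\eta(A)$ | Fixed-point defect, $\Vert g_A(\Pi A)-\Pi A\Vert$ |

*Table 1. Notation.*

Charous and Lermusiaux [4], building on [3], construct such retractions, iterate them, and turn them into Dynamically Orthogonal Runge-Kutta (DORK) schemes. Their main result is spread over Lemmas 2.1, 3.1, 3.2 and 5.1–5.3 and section 3.2 of [4] (we use the arXiv numbering). We prove it in the following form.

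1. Optimal perturbative retractions exist to every order. They are stable for all steps and satisfy $\eta(A)=0$ (Lemma 2.1).
2. Let $A$ be close to $X_0$. If $A$ has rank $r$, the iterates of $g_A$ converge to $A$ with order $p$. If $A$ has higher rank and $\eta(A)=0$, they converge linearly to $\Pi A$ (Theorem 3.2).
3. For small steps and bounded increments, so-DORK with $k$ corrections has order $k$. So does gd-DORK with $k$ stages, provided $\eta=0$ at its targets. Both are stable when their last retraction is optimal (Lemma 4.1 and Theorem 4.2).

The arguments in [4] for stability and for a rank-$r$ target are already very short, and we keep them. The difficulty lies with targets of higher rank. There, [4] first expands $g_A$ about $\Pi A$, taking $\eta(A)=0$ and assuming that the iteration converges. It then derives a sufficient condition for the error to decrease [4, (3.4)], which fails once the error is small if $\nu(A)>0$. For the decay of the remaining error, and hence for the order of gd-DORK, it refers to Kolesnikov and Oseledets [9]. That paper uses principal angles and a two-variable recurrence to analyze the projector-splitting retraction applied to a general contraction with a low-rank fixed point. We replace all three steps by Lemma 3.1, which follows from the mean value inequality and uses no principal angles or curvature formulas.

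The tools are classical. Resolvent integrals for spectral projectors are in Kato [6], and Stewart [14] represents a perturbed invariant subspace as a graph. Fast convergence at zero residual and linear convergence at small residual are familiar from Gauss-Newton methods [2]. Gaining one order per iteration from a small Lipschitz constant is the principle of defect correction [13]. Oseledets, Rakhuba and Uschmajew [11] analyze alternating least squares by computing the derivative of the iteration at its fixed point. Our observation is that (1.1) already bounds the derivative of $g_A$, so it need not be computed.

Section 2 constructs the optimal retractions, section 3 proves the inequality and the convergence theorem, and section 4 treats the integrators. Constants may depend on $X_0$ and on the retraction. Error bounds independent of small singular values, such as those for the integrators in [5, 15], are not claimed.

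## 2. Optimal perturbative retractions

### 2.1. Derivation

We first recall why $\Pi$ is smooth near $X_0$. Let $\gamma$ be a circle enclosing the $r$ positive eigenvalues of $X_0X_0^T$ but not $0$. For $A$ near $X_0$, it encloses exactly the $r$ largest eigenvalues of $AA^T$. Hence
$$
Q(A)=\frac1{2\pi i}\oint_\gamma (zI-AA^T)^{-1}\,dz
$$
is the orthogonal projector onto the dominant left singular subspace of $A$. Both $Q(A)$ and $\Pi A=Q(A)A$ are therefore smooth in $A$.

Write $X=UZ^T\in\mathcal M_r$ with $U^TU=I$. The construction in [4, (2.4)] seeks new modes $U+W$, with $U^TW=0$, such that
$$
\Gamma(W,A):=(I-P_{U+W})AA^T(U+W)=0. \tag{2.1}
$$
One substitutes $A=X+tE$ and $W=\sum_{j\ge1}t^jW_j$, with $U^TW_j=0$, and equates powers of $t$. The *optimal perturbative retraction of order $q$* is
$$
\mathcal R_X(E)=P_{U+W_1+\dots+W_q}(X+E). \tag{2.2}
$$
The projector is defined for every $E$, because $U^T(U+W_1+\dots+W_q)=I$.

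### 2.2. Analysis

**Lemma 2.1.** *The corrections $W_j$ exist and are unique. For every $q\ge1$, the map (2.2) has the following properties.*

*(a) $\|\mathcal R_X(E)\|\le\|X+E\|$ for all $E$.*

*(b) It is a retraction of accuracy $q+1$.*

*(c) $\eta(A)=0$ for all $A$ near $X_0$.*

*Proof.* Since $X_0$ is arbitrary, we may take $X$ near $X_0$. For small $E$, put
$$
W(E)=Q(X+E)\,U\,\big(U^TQ(X+E)\,U\big)^{-1}-U .
$$
This is smooth, $W(0)=0$, and $U^TW(E)=0$. The columns of $U+W(E)$ span the dominant left singular subspace of $A=X+E$, which is invariant under $AA^T$. So $W(E)$ solves (2.1), and
$$
\Pi(X+E)=P_{U+W(E)}(X+E). \tag{2.3}
$$
The Taylor coefficients of $t\mapsto W(tE)$ thus solve the equations for the $W_j$. For uniqueness, note that $U^TH=0$ implies
$$
\Gamma(H,X)=(I-P_{U+H})UZ^TZ=-HZ^TZ+O(\|H\|^2).
$$
The equation of order $j$ therefore expresses $W_jZ^TZ$ in terms of $W_1,\dots,W_{j-1}$, and $Z^TZ$ is invertible.

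(a) An orthogonal projector does not increase the norm.

(b) The sum $W_1+\dots+W_q$ is the Taylor polynomial of $W(E)$ of degree $q$. Comparing (2.2) with (2.3) gives (1.1) with $p=q+1$. The value of (2.2) does not depend on the choice of the basis $U$, and near $X_0$ this basis can be chosen smoothly in $X$. So (2.2) is smooth in $(X,E)$ and the estimate is uniform. For small $E$ the value is close to $X$ and has rank at most $r$, so it lies in $\mathcal M_r$.

(c) Take $X=\Pi A$ and $E=A-\Pi A$. Passing from $A$ to $X+tE$ only rescales the trailing terms of the SVD, so $W=0$ solves (2.1) for every $t$. All the $W_j$ vanish, and $g_A(\Pi A)=P_UA=\Pi A$. ∎

## 3. Gradient-descent retractions

### 3.1. Derivation

Given a target $A$ and a retraction of accuracy $p$, the gradient-descent retraction [4, Algorithms 3.1 and 3.2] computes
$$
X^{(0)}=X_0,\qquad X^{(j)}=g_A(X^{(j-1)}). \tag{3.1}
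$$
If the last step uses an optimal retraction, its output has norm at most $\|A\|$ by Lemma 2.1(a). This is the stability of the iteration.

For convergence, write (1.1) as
$$
g_A(X)=\Pi A+O(\|A-X\|^p).
$$
The leading term does not depend on $X$. Differentiating in $X$ removes it and lowers the order of the remainder by only one. The next lemma makes this precise.

### 3.2. Analysis

**Lemma 3.1.** *For a retraction of accuracy $p\ge 2$, there are $\rho,C>0$ such that*
$$
\|g_A(X)-\Pi A\|\le C\,\|A-X\|^{p-1}\,\|X-\Pi A\|+\eta(A) \tag{3.2}
$$
*whenever $A\in\mathbb R^{m\times n}$ and $X\in\mathcal M_r$ are within distance $\rho$ of $X_0$.*

*Proof.* Extend the error in (1.1) to ambient base points $B$ by setting
$$
F(B,E)=\mathcal R_{\Pi B}(E)-\Pi(\Pi B+E).
$$
Choose $\rho$ so that $F$ is smooth on a neighborhood of the compact convex set
$$
K=\{(B,E):\|B-X_0\|\le2\rho,\ \|E\|\le2\rho\}.
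$$
By (1.1), the $E$-derivatives of $F$ of order less than $p$ vanish at $E=0$ for every $B$. Their $B$-derivatives then vanish there too. Taylor's theorem, applied to the first partial derivatives of $F$, gives
$$
\|DF(B,E)\|\le C'\|E\|^{p-1}\quad\text{on }K .
$$
Since $\Pi A$ is the point of $\mathcal M_r$ nearest to $A$, we have $\|A-\Pi A\|\le\|A-X\|$ and $\|\Pi A-X_0\|\le2\rho$. The segment from $(X,A-X)$ to $(\Pi A,A-\Pi A)$ thus lies in $K$, and $\|E\|\le\|A-X\|$ along it. Its length is $\sqrt2\,\|X-\Pi A\|$. At its endpoints $F$ equals $g_A(X)-\Pi A$ and $g_A(\Pi A)-\Pi A$. The mean value inequality gives (3.2) with $C=\sqrt2\,C'$. ∎

By (1.1), every retraction satisfies
$$
\eta(A)=O(\nu(A)^p). \tag{3.3}
$$
So $\eta(A)=0$ for any retraction when $A\in\mathcal M_r$. By Lemma 2.1(c), it also vanishes for targets of any rank when the retraction is optimal.

**Theorem 3.2.** *Consider a retraction of accuracy $p\ge2$. Let $A$ be sufficiently close to $X_0$, and suppose that $\eta(A)=0$. Then the iterates (3.1) are well defined, and $e_j=\|X^{(j)}-\Pi A\|$ satisfies*
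$$
e_j\le C\big(\nu(A)+e_{j-1}\big)^{p-1}e_{j-1}\le\tfrac12e_{j-1}. \tag{3.4}
$$
*If $A\in\mathcal M_r$, the iterates converge to $A$ with order at least $p$. Otherwise they converge to $\Pi A$ at least linearly, with asymptotic factor at most $C\nu(A)^{p-1}$.*

*Proof.* Let $\delta=\|A-X_0\|$ satisfy $4\delta\le\rho$ and $C(3\delta)^{p-1}\le\frac12$. We have $\nu(A)\le\delta$ and $e_0\le2\delta$. Suppose that $e_{j-1}\le2\delta$. Then
$$
\|A-X^{(j-1)}\|\le\nu(A)+e_{j-1}\le3\delta ,
$$
so $X^{(j-1)}$ is within $4\delta$ of $X_0$. Lemma 3.1 gives (3.4), and in particular $e_j\le2\delta$. ∎

The hypothesis $\eta(A)=0$ is necessary: $g_A$ is continuous, so it fixes the limit of its iterates. When $A\in\mathcal M_r$, the bound $e_j=O(e_{j-1}^p)$ is also (1.1) itself, as observed in [4], so that case does not need smoothness.

### 3.3. Illustration

The two observations below are not used in the proofs of the theorems.

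First, $\eta(A)=0$ does not follow from (1.1). The retraction $\mathcal R_X(E)=(1+\|E\|^2)\,\Pi(X+E)$ has accuracy $2$. Take $r=1$, $X_0=\operatorname{diag}(1,0)$ and $A=\operatorname{diag}(1,\Delta t)$ with $0<\Delta t<1$. Then $\Pi A=X_0$, and every $X\in\mathcal M_1$ satisfies
$$
\|g_A(X)-\Pi A\|=\|A-X\|^2\ge\Delta t^2. \tag{3.5}
$$

Second, optimal retractions reach a rank-$r$ target in two steps. This agrees with the experiment in [4, Fig. 3(d)], and resembles the exactness property of the projector-splitting integrator [10].

**Lemma 3.3.** *Let $A\in\mathcal M_r$, and use an optimal retraction of any order in (3.1). If $X^{(1)}$ has rank $r$, then $X^{(2)}=A$.*

*Proof.* By (2.2), $X^{(1)}=UU^TA$ for some $U$ with $r$ orthonormal columns. Since $U^TA$ has rank $r$, it has the same row space as $A$. Hence $E=A-X^{(1)}=HU^TA$ for some $H$ with $U^TH=0$. Now $X^{(1)}+tE=(U+tH)U^TA$, so $W=tH$ solves (2.1) exactly. By uniqueness of the corrections, $X^{(2)}=P_{U+H}A=A$. ∎

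## 4. DORK schemes

A DORK scheme of order $k$ writes a time step of the underlying integrator as a sequence of improving targets,
$$
A_0=X_0,\qquad A_j=X_0+\sum_{l=1}^j\Delta t^{\,l}L_l,\qquad \|L_l\|\le M. \tag{4.1}
$$
The $L_l$ may depend on $\Delta t$, and constants may now also depend on $k$ and $M$.

As in [4], *order $k$* means that the output differs from $\Pi A_k$ by $O(\Delta t^{k+1})$. If $A_k$ is within $O(\Delta t^{k+1})$ of the exact solution started at $X_0$, the output is then within $O(\Delta t^{k+1})$ of the best rank-$r$ approximation of that solution, because $\Pi$ is Lipschitz near $X_0$. *Stable* means that the output has norm at most $\|A_k\|$.

### 4.1. so-DORK schemes

Here $X_0=UZ^T$, and one substitutes $A=X_0+E(t)$ into (2.1), where $E(t)=\sum_{l\le k}t^lL_l$. With the resulting corrections $W_j$, the output is
$$
P_{U+\Delta tW_1+\dots+\Delta t^kW_k}\,A_k .
$$

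**Lemma 4.1.** *Under (4.1), the so-DORK scheme is stable for every $\Delta t$ and has order $k$ as $\Delta t\to0$.*

*Proof.* The output is an orthogonal projection of $A_k$, which gives stability. The uniqueness argument in Lemma 2.1 applies to any smooth curve $E(t)$ with $E(0)=0$. So the $W_j$ are the Taylor coefficients of $W(E(t))$. The remainder at $t=\Delta t$ is $O(\Delta t^{k+1})$, uniformly for $\|L_l\|\le M$, and (2.3) gives the order. ∎

### 4.2. gd-DORK schemes

These schemes [4, Algorithm 5.1] take one retraction toward each target:
$$
X^{(0)}=X_0,\qquad X^{(j)}=g_{A_j}(X^{(j-1)}),\qquad j=1,\dots,k.
$$

**Theorem 4.2.** *Assume (4.1), use a retraction of accuracy $p\ge2$, and put $\bar\eta=\max_j\eta(A_j)$. For sufficiently small $\Delta t$, the gd-DORK scheme is well defined and*
$$
\|X^{(k)}-\Pi A_k\|=O(\Delta t^{\,k+p-1}+\bar\eta). \tag{4.2}
$$
*It therefore has order $k$ when $\bar\eta=0$, and in particular for every optimal retraction, whatever the ranks of the targets. If all the $A_j$ have rank $r$, the error is $O(\Delta t^{kp})$ for any retraction of accuracy $p$. If the last retraction is optimal, the scheme is stable whenever it is defined.*

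*Proof.* Stability is Lemma 2.1(a). Put
$$
e_j=\|X^{(j)}-\Pi A_j\|,\qquad d_j=\|X^{(j-1)}-\Pi A_j\| .
$$
Since $\|A_j-X_0\|=O(\Delta t)$, we have $\nu(A_j)=O(\Delta t)$, and $\bar\eta=O(\Delta t^p)$ by (3.3).

Suppose that $e_{j-1}=O(\Delta t^j+\bar\eta)$. This holds for $j=1$ because $e_0=0$. Since $\Pi$ is Lipschitz and $\|A_j-A_{j-1}\|\le M\Delta t^j$,
$$
d_j=O(\Delta t^j+\bar\eta),\qquad \|A_j-X^{(j-1)}\|\le\nu(A_j)+d_j=O(\Delta t).
$$
Lemma 3.1 therefore applies for small $\Delta t$, and it gives
$$
e_j\le C\big(\nu(A_j)+d_j\big)^{p-1}d_j+\bar\eta=O(\Delta t^{\,j+p-1}+\bar\eta).
$$
Since $p\ge2$, this closes the induction and proves (4.2). If all the targets have rank $r$, then $\nu(A_j)=\bar\eta=0$, and the same line gives $e_j\le Cd_j^{\,p}=O(\Delta t^{jp})$. ∎

By (3.3), an arbitrary retraction of accuracy $p$ also gives order $k$ if $\nu(A_j)^p=O(\Delta t^{k+1})$ for all $j$. Some condition is needed: with the retraction and target of (3.5), the error is at least $\Delta t^2$ for every $k$. Thus [4, Lemma 5.2] does not hold for all maps satisfying (1.1). It should be read with the fixed-point property used in [4, section 3.2], which Lemma 2.1(c) establishes for the optimal retractions.

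Theorems 3.2 and 4.2 use only the one-step bound (3.2). The retraction may therefore vary from step to step within a finite family, with $p$ the smallest accuracy and $\eta$ the largest defect in that family.

## 5. Conclusion

The fixed-rank theory of [4] rests on two facts. The optimal retractions project onto a Taylor approximation of the dominant singular subspace, which gives their stability and order. The error of a smooth retraction can be differentiated, which gives (3.2), and with it both convergence rates and the order of gd-DORK.

The convergence and order estimates are local, and we have not analyzed the rank-adaptive and pseudoinverse variants of [4]. A version of (3.2) with useful constants near rank-deficient points would be a natural first step toward them.
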